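# Optimal Messages for Federated Empirical Risk Minimization and Coarse Approximation of Convex Bodies

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated empirical risk minimization (ERM), each client holds a convex set, and a server must combine these sets from short messages. An interior point method describes each set by the Hessian of a barrier with parameter $\nu$. This captures the set up to a dilation of order $\nu$. We determine how much better any other message can do.

In dimension $d$, the optimal dilation ratio for one round of $B$-bit messages is $\Theta(\min\{\nu,d/\log B\})$, for all $B$ from the size of a Hessian up to $2^d$. For $r$ rounds in high dimension, it is $\nu/r^2$ up to a factor $O(\log^2(2r))$. The lower bounds apply to all randomized protocols.

We also settle the underlying question in convex geometry. For $3d\le N\le 2^d$, the worst-case Banach–Mazur distance from a convex body in $\mathbb R^d$ to the polytopes with $N$ vertices is $\Theta(d/\log N)$.

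## 1 Introduction

ERM with convex losses can be written in the block form
$$\min\Big\{c^\top x:\ \sum_{i=1}^m A_ix_i=b,\ x_i\in K_i\Big\},\tag{1}$$
where $b\in\mathbb R^d$ and each $K_i$ is convex [LSZ19]. Bian, Song and Yin [BSY23] study (1) under federated learning (FL), where only client $i$ knows $A_i$ and $K_i$. They propose an interior point method (IPM) with about $\sqrt\nu$ rounds, in which clients send sketches of barrier Hessians.

A Hessian describes an ellipsoid inside $K_i$. At the minimizer of the barrier, this ellipsoid contains a copy of $K_i$ shrunk by a factor $O(\nu)$. A client could instead send higher derivatives, a polytope, or an arbitrary encoding, and it could choose another center. We ask what this freedom is worth.

**Challenges.** For symmetric sets, John's ellipsoid gives ratio $\sqrt d$. The sets in (1) come from epigraphs and need not be symmetric. A lower bound for them must hold for every choice of center. We address three questions:

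- *How much of a convex set can a message of a given length capture?*
- *Can that message be much shorter than a Hessian?*
- *Can any protocol use further rounds better than Newton's method?*

Let $\alpha_r(d,\nu,B)$ be the best ratio achievable with $r$ rounds of $B$-bit messages (Definition 4.1). Throughout, $c,C>0$ denote absolute constants, $d$ is sufficiently large, and $\nu\ge2$.

**Theorem 1.1 (One round).** *If $Cd^2\log d\le B\le2^d$, then*
$$\alpha_1(d,\nu,B)=\Theta\big(\min\{\nu,\ d/\log B\}\big).$$
*If $B\le cd^2$, then $\alpha_1(d,\nu,B)\ge d^7$.*

**Theorem 1.2 (Many rounds).** *Suppose that*

- $1\le r\le\sqrt\nu$,
- $Cd^2\log d\le B\le 2^{d/\nu^7}$.

*Then*
$$\frac{c\,\nu}{r^2\log^2(2r)}\le\alpha_r(d,\nu,B)\le\frac{C\nu}{r^2}.$$

**Theorem 1.3 (Coarse approximation).** *Let $3d\le N\le2^d$. Let $K$ range over convex bodies in $\mathbb R^d$, and $P$ over polytopes with at most $N$ vertices. Then*
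$$\sup_K\ \inf_P\ d_{BM}(K,P)=\Theta(d/\log N).$$
*The lower bound also holds for polytopes with at most $N$ facets.*

**Contributions.**

- The lower bound in Theorem 1.3 allows any center of dilation. To our knowledge, nothing of larger order than $\sqrt d$ was known in that setting.
- The upper bound improves the known $O(d/\log(N/d))$ when $N=d^{1+o(1)}$. Thus $3d$ vertices already beat the worst-case ratio $d$ of John's ellipsoid by a logarithmic factor.
- We determine the doubly exponential growth rate of the covering numbers of the non-symmetric Banach–Mazur compactum (Theorem 5.3).
- Solving (1) takes $\Omega(\sqrt\nu/\log\nu)$ rounds in high dimension. This holds for two clients with unlimited local computation and $2^{d/\nu^7}$-bit messages.

**Organization.** Section 2 reviews earlier work, and Section 3 gives background. Section 4 defines the model and the protocols. Section 5 explains the analysis, Section 6 compares with standard methods, and Section 7 concludes. Full proofs are in the appendix.

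## 2 Related Work

**Distributed optimization.** The total bit complexity of regression and linear programming is studied in [VWW20, GLP+24]. Arjevani and Shamir [AS15] prove round lower bounds under a structural assumption on the algorithm, and ask for assumption-free bounds. They also prove an $\Omega(d^2)$ one-round bound for quadratics; see also [CW09]. Our $\Omega(d^2)$ bound is a standard argument of that kind. Our hard instance uses their device of alternating the links of a chain between two clients. Round lower bounds for distributed linear programming appear in [AKZ19].

**Approximation by polytopes.** For symmetric bodies, Barvinok [Bar14] obtains ratio $\sqrt{d/\log N}$ up to a logarithmic factor. For general bodies, the upper bound $O(d/\log(N/d))$ is known [Sza14, BCH17, Nas19]. Huang [Hua18] and Huang and Rudelson [HR26] show that general bodies are much harder than symmetric ones when the center is prescribed, for example as John's center or the barycenter. These are the closest earlier results. Pisier [Pis15] proves doubly exponential covering bounds for symmetric bodies at constant distance.

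**Sampling techniques.** Our upper bound uses the determinant exchange argument from optimal design and volumetric spanners [MSTX19, BMV23]. It also adapts the homothety estimate for cap volumes used in [Nas19]. We combine these through a Gaussian weight, which removes the usual factor $d$ from the sample size.

## 3 Background

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathbb B$ for the Euclidean unit ball, and $t_+=\max\{t,0\}$. A convex body is a compact convex set with nonempty interior.

### 3.2 Empirical Risk Minimization

The objective in (1) can be appended as one more row of the constraints. We therefore study the feasibility question: is $b$ in $\sum_iA_iK_i$?

### 3.3 Self-Concordant Barriers

For a convex $C^3$ function $\phi$, let $\|h\|_x^2=h^\top\nabla^2\phi(x)h$, and let $\|\cdot\|_x^*$ be the dual norm. The function is *self-concordant* if $|\nabla^3\phi(x)[h,h,h]|\le2\|h\|_x^3$ and it tends to infinity at the boundary of its domain. It is a *$\nu$-barrier* if also $\|\nabla\phi(x)\|_x^*\le\sqrt\nu$.

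### 3.4 Banach–Mazur Distance

For $z\in K$ and $\lambda\ge1$, put
$$K_{z,\lambda}=z+(K-z)/\lambda.$$
The distance $d_{BM}(K,P)$ is the infimum of $\lambda$ such that $K_{z,\lambda}\subseteq TP\subseteq K$ for some $z\in K$ and invertible affine map $T$. This agrees with the usual definition, because a contracting homothety that maps $K$ into itself has its center in $K$.

## 4 Protocols under FL

### 4.1 The Model

There are $m\le d^{10}$ clients. Client $i$ holds a convex body $K_i$, a $\nu_i$-barrier $\phi_i$ for it, and a matrix $A_i$ with $A_iK_i\subseteq\mathbb B\subset\mathbb R^d$. We assume $\sum_i\nu_i\le\nu$. The server holds $b$. We fix the tolerance $\delta=d^{-10}$, so that words of $O(\log d)$ bits suffice.

In one round, every client sends at most $B$ bits to the server. The server then sends at most $B$ bits to each client. Shared randomness and local computation are free.

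**Definition 4.1.** A *center rule* assigns a point $z_i\in K_i$ to every possible input of client $i$. A protocol has *ratio* $\alpha\ge1$ if, for some center rule, the server does the following with probability at least $2/3$:

- it accepts when $b\in\sum_iA_i(K_i)_{z_i,\alpha}$;
- it rejects when $\operatorname{dist}(b,\sum_iA_iK_i)>\delta$.

We let $\alpha_r(d,\nu,B)$ be the infimum of the ratios of $r$-round protocols.

### 4.2 Our Protocols

**Hessian protocol.** Client $i$ computes $z_i=\arg\min\phi_i$ and $W_i=\nabla^2\phi_i(z_i)^{-1}$. It sends the ellipsoid $A_iz_i+(A_iW_iA_i^\top)^{1/2}\mathbb B$.

**Polytope protocol.** Client $i$ applies Theorem 5.1 to $A_iK_i$ and sends the resulting vertices.

In both protocols, the server accepts if $b$ is within $\delta/2$ of the sum of the received sets.

**Newton protocol.** This is standard short-step path following [NN94]. Put $\rho=\delta/r$ and
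$$\psi(\theta)=\sum_i\max_{x_i}\{\langle\theta,A_ix_i\rangle-\phi_i(x_i)\}+\tfrac12\rho^2\|\theta\|^2.$$
Let $z=\nabla\psi(0)$ and $b(\tau)=z+\tau(b-z)$. Start from $\theta=0$ and $\tau=0$, and repeat the following $r$ times.

1. *Local update.* Client $i$ finds its maximizer $x_i$ and sets $W_i=\nabla^2\phi_i(x_i)^{-1}$. It sends $A_ix_i$ and $A_iW_iA_i^\top$.
2. *Global update.* The server sets $\tau\leftarrow\min\{1,\tau+0.05/\|b-z\|_\theta^*\}$, using the local norm of $\psi$. If $\tau=1$, it accepts. Otherwise it broadcasts
$$\theta\leftarrow\theta+\nabla^2\psi(\theta)^{-1}\big(b(\tau)-\nabla\psi(\theta)\big).$$

The server rejects if it has not accepted after $r$ rounds.

## 5 Theoretical Analysis

We first state the geometric upper bound.

**Theorem 5.1.** *Suppose that*

- *$K\subset\mathbb R^d$ is a convex body, for any $d\ge1$,*
- $N\ge3d$.

*Then there are $z\in K$ and a polytope $P$ with at most $N$ vertices such that $K_{z,\lambda}\subseteq P\subseteq K$, where $\lambda=O(1+d/\log N)$.*

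The proof begins with $2d+1$ points that maximize a determinant. They give coordinates in which $K$ lies in an $\ell_2$ ball, while all functionals that still matter lie in an $\ell_1$ ball. Uniform sampling estimates over an $\ell_1$ ball cost $\log d$ in place of $d$.

The lower bounds involving $\nu$ or $d/\log N$ use one construction. The *join* of convex bodies $C_j\subset\mathbb R^{k_j}$, $j\le s$, is
$$J(C_1,\dots,C_s)=\Big\{(t_j,y_j)_{j\le s}:\ t_j\ge0,\ \sum_jt_j\le1,\ y_j\in t_jC_j\Big\}.$$
It is a convex body of dimension $\sum_j(k_j+1)$. Write $\iota_j(y)$ for the point whose $j$-th block is $(1,y)$ and whose other blocks vanish.

Every possible center $z$ has a block with $t_j(z)\le1/s$. In that block, shrinking the join by a factor of order $s$ changes the cone over $C_j$ by only a constant amount. A coarse approximation of the join therefore contains a constant-factor approximation of one $C_j$.

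**Theorem 5.2.** *For every $N>d$ there is a convex body $K\subset\mathbb R^d$ such that*
$$d_{BM}(K,P)\ge \frac{d}{55\ln N}$$
*for every polytope $P$ with at most $N$ vertices or at most $N$ facets.*

**Theorem 5.3.** *Let $\mathcal N(d,\lambda)$ be the least size of a family of convex bodies such that every convex body in $\mathbb R^d$ is within Banach–Mazur distance $\lambda$ of a member. For $C\le\lambda\le cd/\log d$,*
$$\log\log\mathcal N(d,\lambda)=\Theta(d/\lambda).$$

For interactive protocols, we encode a pointer-chasing instance in two bodies with barrier parameter $O(r^2\log^2(2r))$. Taking joins gives the following bound.

**Theorem 5.4.** *For all $r\ge1$ and $B\ge d$, already with two clients,*
$$\alpha_r(d,\nu,B)\ge c\min\Big\{\frac{\nu}{r^2\log^2(2r)},\ \frac{d}{r^{14}\log B}\Big\}.$$

## 6 Compared to Standard Methods

**Model 1: Full Hessians.** One Hessian gives ratio $O(\nu)$. By Theorem 1.1, improving this by a sufficiently large constant factor requires $2^{\Omega(d/\nu)}$ bits.

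**Model 2: Sketched Hessians.** One round of $\widetilde O(d^{3/2})$-bit messages cannot even give ratio $d^6$ for two ellipsoids. We use no result of [BSY23]. The sketched $d\times d$ matrix inverted there is singular whenever the sketch size is below $d$.

**Model 3: John ellipsoids or uniform samples.** With $O(d^2)$ words, the standard guarantee for either is $O(d)$. The polytope protocol gives the optimal $O(d/\log d)$ at the same message size.

## 7 Conclusion and Discussion

We determined the optimal one-round ratio for (1) up to constants, and showed that Newton's method is nearly optimal for every number of rounds in high dimension. The same ideas give the exact order of coarse polytope approximation.

Three limitations remain. We do not bound the running time of the polytope protocol. Theorem 1.2 leaves a factor $\log^2(2r)$ and requires $d\ge\nu^7\log B$. Finally, we match the facet lower bound only when $N\ge d^{1+\Omega(1)}$, where the upper bound follows from [Nas19] by polarity at the Santaló point.

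# Appendix

**Roadmap.** Appendix A lists standard tools. Appendix B proves Theorem 5.1, and Appendix C proves Theorems 5.2 and 5.3. Appendix D constructs the hard barriers, and Appendix E proves the communication lower bounds. Appendix F analyzes the Newton protocol. Appendix G derives the main results.

## A Standard Tools

**Fact A.1 (Caps [Bal97]).** If $p$ is uniform on the unit sphere of $\mathbb R^k$ and $\|u\|\le1$, then $\Pr[\langle p,u\rangle>t]\le e^{-kt^2/2}$ for $t\ge0$. By a union bound, dimension $O(\mu^{-2}\log n)$ suffices for $n$ unit vectors with pairwise inner products in $[-\mu,\mu]$.

**Fact A.2 (Log-concave measures [LV07, BL76]).** Let $Y$ have density proportional to $e^{-\|y-y_0\|^2/(2\sigma^2)}$ on a convex body. Every closed halfspace containing $\mathbb EY$ has probability at least $1/e$. For every vector $\xi$,
$$\operatorname{Var}\langle\xi,Y\rangle\le\sigma^2\|\xi\|^2,\qquad \mathbb Ee^{\langle\xi,Y-\mathbb EY\rangle}\le e^{\sigma^2\|\xi\|^2/2}.$$

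**Fact A.3 (Symmetrization and contraction [LT91]).** Let $Y_1,\dots,Y_M$ be independent copies of $Y$, let $\epsilon_j$ be independent random signs, and let $\chi$ be $1$-Lipschitz. For a bounded, separable class of functions $f$,
$$\mathbb E\sup_f\Big[\mathbb E\chi(f(Y))-\frac1M\sum_j\chi(f(Y_j))\Big]\le2\,\mathbb E\sup_f\frac1M\sum_j\epsilon_jf(Y_j).$$

**Fact A.4 (Self-concordance [NN94, Nes04]).**

1. Self-concordance is preserved by sums, affine substitutions, and Legendre transforms of nondegenerate functions. Barrier parameters add under sums.
2. If $t=\|h\|_x<1$, then $x+h$ is in the domain. The local norms at $x$ and $x+h$ differ by a factor at most $1/(1-t)$, and
$$\|\nabla\phi(x+h)-\nabla\phi(x)-\nabla^2\phi(x)h\|_x^*\le t^2/(1-t).$$
3. If $z$ minimizes a $\nu$-barrier for $K$, then for $x\in K$ and $0\le t<1$,
$$\|x-z\|_z\le\nu+2\sqrt\nu,\qquad\phi(z+t(x-z))\le\phi(z)-\nu\ln(1-t).$$
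4. If a convex body $K$ has a $\nu$-barrier, then the cone $\{(t,y):t\ge0,\ y\in tK\}$ has an $O(\nu)$-barrier.

**Fact A.5 (Communication).** Both bounds hold for public-coin protocols with error $1/3$.

1. *Index [KNR99].* Alice holds $n$ bits and Bob holds a position. A single message from which Bob recovers the bit at that position has length $\Omega(n)$.
2. *Pointer chasing [NW93].* Alice and Bob hold $f_1,f_2:[H]\to[H]$, where $H$ is even. Starting from $1$, apply $f_1,f_2,f_1,\dots$ for $L$ steps. Computing the parity of the result with at most $L-4$ messages requires at least $cH/L^2-CL\log H$ bits.

## B Polytopes with Few Vertices

**Lemma B.1.** *Let $K\subset\mathbb R^d$ be a convex body and let $n=2d+1$. There are $u_1,\dots,u_n\in K$ and an injective affine map $a:\mathbb R^d\to\mathbb R^n$ such that*

- *$\|a(x)\|\le1$ for $x\in K$,*
- *$\ell(x)=\sum_ia_i(x)\ell(u_i)$ for every affine function $\ell$.*

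*Proof.* Write $v_i=(u_i,1)$, and choose the points to maximize $\det V$, where $V=\sum_iv_iv_i^\top$. For $v=(x,1)$, define $a_i(x)=v_i^\top V^{-1}v$. Then $\sum_ia_i(x)v_i=v$. This proves injectivity and the second property.

For $x\in K$, put $t=v^\top V^{-1}v=\|a(x)\|^2$. The $n+1$ vectors $w\in\{v_1,\dots,v_n,v\}$ have leverage scores $w^\top(V+vv^\top)^{-1}w$, which sum to $d+1$. Deleting a vector multiplies the determinant by one minus its score. By maximality, $v$ has the smallest score. Hence
$$\frac{t}{1+t}\le\frac{d+1}{n+1}=\frac12,$$
so $t\le1$. ∎

**Lemma B.2.** *Suppose that*

- *$a$ is the map of Lemma B.1,*
- *$0<k\le d/2$ and $\sigma=k/d$.*

*Then there is a random point $Y\in K$, with mean $z$, that has two properties.*

1. *Each coordinate of $a(Y)-a(z)$ is sub-Gaussian with parameter $\sigma$.*
2. *For every affine $\ell$ and every $x\in K$,*
$$\Pr\big[\ell(Y)-\ell(z)\ge\sigma(\ell(x)-\ell(z))\big]\ge e^{-10-2k}.$$

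*Proof.* Choose $z\in\mathbb R^d$ to maximize
$$\int_K\exp\Big(-\frac{\|a(y)-a(z)\|^2}{2\sigma^2}\Big)\,dy.$$
A maximizer exists because the integral is continuous in $z$ and vanishes at infinity. Let $Y$ have density proportional to the integrand. Stationarity in $z$ gives $\mathbb EY=z$. Property 1 follows from Fact A.2, applied in the affine space $a(\mathbb R^d)$.

Write $\bar y=a(y)-a(z)$, so that $\|\bar x\|\le2$. Consider
$$E=\{y\in K:\ \ell(y)\ge\ell(z),\ |\langle\bar y,\bar x\rangle|\le6\sigma\}.$$
By Fact A.2 and Chebyshev's inequality, $\Pr[Y\in E]\ge1/e-1/9\ge1/4$.

The map $T(y)=(1-\sigma)y+\sigma x$ sends $K$ into $K$. It sends $E$ into the event in property 2. For $y\in E$,
$$\|(1-\sigma)\bar y+\sigma\bar x\|^2\le\|\bar y\|^2+12\sigma^2+4\sigma^2.$$
Thus the density at $T(y)$ is at least $e^{-8}$ times the density at $y$. The Jacobian of $T$ is $(1-\sigma)^d\ge e^{-2k}$. Therefore $\Pr[Y\in T(E)]\ge\frac14e^{-8-2k}\ge e^{-10-2k}$. ∎

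**Proof of Theorem 5.1.** Put $k=\min\{d/2,(\ln N)/12\}$, and use the notation of the two lemmas.

*Part 1: Sampling.* Let $\chi(t)=\min\{1,(t-2)_+\}$. Apply Fact A.3 to the functions $y\mapsto\langle\xi,\bar y\rangle$ with $\|\xi\|_1\le3n$. By the sub-Gaussian maximal inequality, its right side is
$$6n\,\mathbb E\Big\|\frac1M\sum_j\epsilon_j\bar Y_j\Big\|_\infty\le6n\sigma\sqrt{\frac{2\ln(2n)}M}\le18k\sqrt{\frac{2\ln(6d)}M}.$$
For $M=\lceil Ce^{6k}\ln(6d)\rceil$, this is less than $e^{-10-2k}$. We can therefore fix points $Y_1,\dots,Y_M\in K$ such that, whenever $\|\xi\|_1\le3n$,
$$\max_j\langle\xi,\bar Y_j\rangle\le2\quad\Longrightarrow\quad\Pr[\langle\xi,\bar Y\rangle\ge3]<e^{-10-2k}.\tag{2}$$

*Part 2: Containment.* Let $u=\frac1n\sum_iu_i$ and $z^*=(u+z)/2$. Define
$$P=\operatorname{conv}\{u_1,\dots,u_n,z,Y_1,\dots,Y_M\}.$$
Let $\ell$ be any affine function with $\ell(z^*)=0$ and $\ell\le1$ on $P$. Since $\ell(u)=-\ell(z)$, both values lie in $[-1,1]$. For $\xi_i=\ell(u_i)$, we have
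$$\|\xi\|_1=2\sum_i(\xi_i)_+-n\ell(u)\le3n.$$
Also $\langle\xi,\bar y\rangle=\ell(y)-\ell(z)$, which is at most $2$ at every $Y_j$.

By (2) and Lemma B.2, every $x\in K$ satisfies $\sigma(\ell(x)-\ell(z))<3$. Hence $\ell(x)\le1+3/\sigma\le4d/k$. The bipolar theorem gives
$$K-z^*\subseteq(4d/k)(P-z^*),$$
and $4d/k=O(1+d/\log N)$.

*Part 3: Counting vertices.* The number of vertices is at most
$$2d+2+M\le\tfrac23N+3+C\sqrt N\ln(2N).$$
This is at most $N$ once $N$ exceeds an absolute constant $N_0$.

For $N\le N_0$, use $P=\operatorname{conv}\{u_i\}$ with center $u$. If $\ell(u)=0$ and $\ell\le1$ on $P$, then $\|\xi\|_1\le2n$, so $\ell\le2n$ on $K$. The resulting ratio $2n$ is $O(d/\log N)$. ∎

## C Lower Bounds for Every Center

For a unit vector $p$, define $\ell_{j,p}=\langle p,y_j\rangle-t_j/2$.

**Lemma C.1.** *Suppose that*

- *$J=J(C_1,\dots,C_s)$, where every $C_j\subseteq\mathbb B$,*
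- *$J_{z,\lambda}\subseteq Q\subseteq J$ for some $z\in J$ and $1\le\lambda\le s/4$.*

*Then some block $j$ has the following properties, where $w(y)=(1-1/\lambda)z+\iota_j(y)/\lambda$.*

1. *For every unit vector $p\in C_j$, we have $\sup_Q\ell_{j,p}\ge1/(8\lambda)$.*
2. $C_j\subseteq\{y:w(y)\in Q\}\subseteq\frac32\mathbb B$.

*Proof.* Choose $j$ with $t_j(z)\le1/s$. Let $(t,v)$ be the $j$-th block of $(\lambda-1)z$, so $\|v\|\le t\le1/4$. The $j$-th block of $\lambda w(y)$ is $(1+t,y+v)$.

If $y\in C_j$, then $w(y)\in J_{z,\lambda}\subseteq Q$. Property 1 follows because
$$\lambda\ell_{j,p}(w(p))\ge\tfrac12-\tfrac32t\ge\tfrac18.$$
If $w(y)\in Q\subseteq J$, then $\|y+v\|\le1+t$. Hence $\|y\|\le3/2$. ∎

**Proof of Theorem 5.2.** Put $k=\lfloor8\ln N\rfloor+1$ and $s=\lfloor d/(k+1)\rfloor$. If $s=0$, the claimed bound is below $1$. Otherwise, let $K$ be a join of $s$ unit balls, with dimensions $k_j\ge k$ chosen so that $\sum_j(k_j+1)=d$.

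Affine maps preserve the numbers of vertices and facets. So suppose $K_{z,\lambda}\subseteq P\subseteq K$ with $\lambda\le s/4$, and take $j$ from Lemma C.1.

*Vertices.* For every unit $p$, some vertex of $P$ satisfies $\langle p,y_j\rangle>t_j/2$. Each vertex has $\|y_j\|\le t_j$. By Fact A.1, it serves a set of directions $p$ of measure at most $e^{-k/8}$. Thus $P$ has at least $e^{k/8}>N$ vertices.

*Facets.* The section $\{y:w(y)\in P\}$ lies between $\mathbb B$ and $\frac32\mathbb B$. Each facet of $P$ contributes at most one inequality $\langle u,y\rangle\le1$ to this section, with $\|u\|\le1$. For every unit $p$, the point $2p$ violates one of these inequalities. Fact A.1 again requires at least $e^{k/8}>N$ of them.

The distance is therefore at least
$$\max\{1,s/4\}\ge\frac{s+1}5\ge\frac d{5(8\ln N+2)}\ge\frac d{55\ln N}.\qquad∎$$

**Proof of Theorem 5.3.** *Upper bound.* By Theorem 5.1, every body is within distance $\lambda/2$ of a polytope $P$ with $N\le e^{O(d/\lambda)}$ vertices. By John's theorem, we may assume $\mathbb B\subseteq P\subseteq d\mathbb B$.

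Round the vertices to a fixed grid, moving each by at most $1/3$. Comparing support functions shows that the new polytope lies between $\frac23P$ and $\frac43P$. There are at most $\exp(O(Nd\log d))$ such polytopes.

*Lower bound.* Put $s=\lceil8\lambda\rceil$ and $k=\lfloor d/s\rfloor-1$. Take a maximal set $V$ of unit vectors in $\mathbb R^k$ with pairwise inner products at most $1/2$. By Fact A.1, $|V|\ge e^{k/8}$.

For $S\subseteq V$, let $J_S\subset\mathbb R^d$ be the join of the bodies $\operatorname{conv}(S\cup\frac12\mathbb B)$, taken in fixed spaces $\mathbb R^{k_j}\supseteq\mathbb R^k$.

Fix a body $Q$, normalized so that $\mathbb B\subseteq Q\subseteq d\mathbb B$. If $d_{BM}(J_S,Q)\le\lambda$, then $(J_S)_{z,2\lambda}\subseteq TQ\subseteq J_S$ for some $z$ and $T$. For $p\in V$, consider
$$\max_j\ \max_{TQ}\ \ell_{j,p}.$$
If $p\in S$, this is at least $1/(16\lambda)$ by Lemma C.1. If $p\notin S$, it is at most $0$, because $\ell_{j,p}\le0$ on $J_S$.

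Since $T\mathbb B\subseteq J_S\subseteq2\mathbb B$, all coefficients of $T$ lie in $[-2,2]$. Knowing them to precision $cd^{-4}$ determines $S$. Hence one body $Q$ covers at most $\exp(O(d^2\log d))$ of the $2^{|V|}$ bodies $J_S$. In the stated range of $\lambda$, this gives $\log\log\mathcal N(d,\lambda)=\Omega(d/\lambda)$. ∎

## D Pointer Chasing with Small Barrier Parameter

**Lemma D.1.** *Suppose that*

- *$L\ge4$ and $H\ge2$ are even,*
- *$(f_1,f_2)$ is an $L$-step pointer-chasing instance on $[H]$.*

*Then there are $k=O(L^{14}\log H)$, a radius $\varrho\le k/2$, and $y_0\in\mathbb R^k$, all depending only on $L$ and $H$. There are also convex bodies $G_i\subset\mathbb R^k$, each depending on the instance only through $f_i$, with the following properties.*

1. $\frac12\mathbb B\subseteq G_i\subseteq(\varrho-1)\mathbb B$.
2. *$G_i$ has an $O(L^2\log^2L)$-barrier.*
3. *If the final pointer is even, then $y_0\in G_1+G_2$.*
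4. *If it is odd, then some $\theta$ with $\|\theta\|\le2L$ satisfies $\langle\theta,y_0\rangle\ge40L$, and $|\langle\theta,x\rangle|\le2L$ for all $x\in G_1\cup G_2$.*

*Proof.* **Part 1: Two scalar functions.** Define even functions with $\omega(0)=\omega'(0)=0$ by
$$\omega_{\rm long}''(t)=\big(1+(|t|-1)_+^2\big)^{-1/2},\qquad\omega_{\rm short}''(t)=\big(1-(|t|-1)_+^2\big)^{-3}.$$
The second is defined on $(-2,2)$. Both are $C^3$, equal $t^2/2$ on $[-1,1]$, and are at least $|t|/2$ when $|t|\ge1$.

For the long function, the quantities $(\omega,\omega',\omega'',|\omega'''|)$ have orders $(t\log t,\log t,t^{-1},t^{-2})$ as $t\to\infty$. For the short function, they have orders $(u^{-1},u^{-2},u^{-3},u^{-4})$ as $u=2-t\to0$. By continuity, both satisfy
$$|\omega'''|\le C(\omega'')^{3/2},\qquad(\omega')^2/\omega''\le C\omega\log(2+|t|).\tag{3}$$

Set
$$F=80L,\qquad R=2L\,\omega_{\rm long}(2F),\qquad\varrho=7R,\qquad\mu=\frac1{48\varrho^3}.$$
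Then $2LF\le R=O(L^2\log L)$.

**Part 2: The bodies.** Consider the tree of sequences over $[H]$ of length at most $L$. Label each node by its last entry, and label the root by $1$. By Fact A.1, we can assign unit vectors $p_v\in\mathbb R^k$ to the nodes, with pairwise inner products in $[-\mu,\mu]$. Here we may take
$$2\varrho\le k=O(\varrho^6L\log H)=O(L^{14}\log H).$$
Put $y_0=Fp_{\rm root}$.

Client 1 owns the non-leaf nodes of even depth, and client 2 owns the nodes of odd depth. Client $i$ connects each of its nodes $u$, with label $h$, to the child $v$ with label $f_i(h)$. Each client's edges form a matching.

For each of its edges, the client takes the *long* vector $(p_u-p_v)/\sqrt2$ and the *short* vector $(p_u+p_v)/\sqrt2$. Client 1 also takes $p_v$ for each leaf. This vector is long if the label is even, and short otherwise. Client 2 also takes $p_{\rm root}$ as a short vector.

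Fix a client, and let $\mathcal F$ be its family of vectors. The Gram matrix of $\mathcal F$ is within $2\mu$ of the identity in every entry. Write $\omega_a$ for the scalar function that matches the type of $a\in\mathcal F$. On the convex domain
$$D=\{x:\ \|x\|<\varrho,\ |\langle a,x\rangle|<2\text{ for all short }a\},$$
define
$$\Phi(x)=\tfrac12\|x\|^2+\sum_{a\in\mathcal F}\Big(\omega_a(\langle a,x\rangle)-\tfrac12\langle a,x\rangle^2\Big),\qquad G_i=\{x\in D:\Phi(x)\le R\}.$$

**Part 3: Convexity and size.** Fix $x\in D$, and let $S=\{a:|\langle a,x\rangle|>1\}$. Only these vectors contribute to the sum or to its first three derivatives.

Any collection of at most $3\varrho^2$ vectors from $\mathcal F$ has Gram matrix within $1/(8\varrho)$ of $I$ in operator norm. Such a collection satisfies $\sum_a\langle a,x\rangle^2\le2\varrho^2$. It follows that $|S|\le2\varrho^2$.

Let $U$ be the matrix whose rows are the vectors in $S$. Put $t=Ux$ and $E=(UU^\top)^{-1}-I$. Then $\|t\|\le2\varrho$ and $\|E\|\le1/(4\varrho)$.

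For a direction $h$, put $g=Uh$, and let $\perp$ denote projection onto $\ker U$. Since $\langle x,h\rangle=\langle x_\perp,h_\perp\rangle+t^\top(I+E)g$, we obtain
$$\begin{aligned}
\Phi(x)&=\tfrac12\|x_\perp\|^2+\sum_{a\in S}\omega_a(t_a)+\tfrac12t^\top Et,\\
\nabla\Phi(x)[h]&=\langle x_\perp,h_\perp\rangle+\sum_{a\in S}\omega_a'(t_a)g_a+t^\top Eg,\\
\nabla^2\Phi(x)[h,h]&=\|h_\perp\|^2+\sum_{a\in S}\omega_a''(t_a)g_a^2+g^\top Eg.
\end{aligned}$$

Write $\Omega=\sum_S\omega_a(t_a)$ and $Q=\|h_\perp\|^2+\sum_S\omega_a''(t_a)g_a^2$. Both second derivatives are at least $1/(2\varrho)$ at arguments of size at most $2\varrho$. Hence $\|t\|^2\le4\varrho\Omega$ and $\|g\|^2\le2\varrho Q$. Substituting gives
$$\tfrac12(\|x_\perp\|^2+\Omega)\le\Phi(x)\le\tfrac12\|x_\perp\|^2+\tfrac32\Omega,\qquad\nabla^2\Phi(x)[h,h]\ge\tfrac12Q.\tag{4}$$

Thus $\Phi$ is convex. On $G_i$ we have $\|x_\perp\|^2\le2R$ and $\|t\|_1\le2\Omega\le4R$. Therefore
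$$\|x\|^2\le2R+2(4R)^2\le(6R)^2.$$
The bound $\Omega\le2R$ also keeps the short coordinates away from $\pm2$. So $G_i$ is a compact subset of $D$. It contains $\frac12\mathbb B$, where $S$ is empty. This proves property 1.

**Part 4: The barrier.** Let $\Phi_1,\Phi_2,\Phi_3$ be the first three derivatives at $x\in G_i$ in direction $h$. By (3) and (4),
$$|\Phi_3|=\Big|\sum_S\omega_a'''(t_a)g_a^3\Big|=O(\Phi_2^{3/2}).$$
Also $|t^\top Eg|\le\sqrt{\Omega Q}$. Cauchy–Schwarz and (3) then give
$$|\Phi_1|=O\big(\sqrt{R\log R\cdot\Phi_2}\big).$$

Put $\Delta=R-\Phi$ and $\phi=\Phi-\ln\Delta$ on the interior of $G_i$. The directional derivatives of $\phi$ are
$$\phi_1=\Phi_1+\frac{\Phi_1}\Delta,\qquad\phi_2=\Big(1+\frac1\Delta\Big)\Phi_2+\frac{\Phi_1^2}{\Delta^2},$$
$$\phi_3=\Big(1+\frac1\Delta\Big)\Phi_3+\frac{3\Phi_1\Phi_2}{\Delta^2}+\frac{2\Phi_1^3}{\Delta^3}.$$
Each term of $\phi_3$ is $O(\phi_2^{3/2})$, and $\phi_1^2=O(R\log R)\,\phi_2$. A constant multiple of $\phi$ is therefore a barrier with parameter $O(R\log R)=O(L^2\log^2L)$. This proves property 2.

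**Part 5: The two answers.** Let $v_0,\dots,v_L$ be the path from the root along the clients' edges.

Suppose the final label is even. Then
$$y_0=F\sum_{j<L}(p_{v_j}-p_{v_{j+1}})+Fp_{v_L}=x_1+x_2,$$
where $x_i$ combines at most $L$ long vectors of client $i$, with coefficients $F$ or $\sqrt2F$.

We have $\|x_i\|\le2LF<\varrho$. Each inner product $\langle a,x_i\rangle$ differs from the coefficient of $a$ by at most $4\mu LF<1$. Thus $x_i\in D$, its set $S$ consists exactly of these long vectors, and $(x_i)_\perp=0$. By (4),
$$\Phi(x_i)\le\tfrac32L\,\omega_{\rm long}(2F)\le R.$$
This proves property 3.

Suppose the final label is odd, and put $\theta=\sum_{j=0}^Lp_{v_j}$. For either client, $\theta$ is a sum of $L/2$ short vectors with coefficient $\sqrt2$ and one short vector with coefficient $1$. Hence $|\langle\theta,x\rangle|\le\sqrt2L+2\le2L$ on both bodies. Finally, $\|\theta\|\le L+1$ and $\langle\theta,y_0\rangle\ge F(1-L\mu)\ge40L$. ∎

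## E Communication Lower Bounds

**Proof of Theorem 5.4.** Let $s$ be the integer part of the claimed lower bound, with a sufficiently small constant. If $s=0$, there is nothing to prove. Otherwise $r\le d\le B$. It suffices to rule out a protocol with ratio $\alpha\le s$, and then halve the constant.

*The instance.* Put $L=2r+4$ and $H=2B^{10}$, and take $G_1,G_2$ from Lemma D.1. Let $K_i$ be the join of $s$ copies of $G_i$.

By Fact A.4, adding the barriers of the $s$ cones to $-\ln(1-\sum_jt_j)$ gives an $O(sL^2\log^2L)$-barrier for $K_i$. Our choice of $s$ ensures that the two parameters sum to at most $\nu$, and that $s(k+1)\le d$.

Let $A_1=A_2=A$ be the coordinate embedding into $\mathbb R^d$, divided by $\varrho$. Then $AK_i\subseteq\mathbb B$.

Let $q$ be the point with $t_j=1/(2s)$ and $y_j=0$ in every block. Since $\frac12\mathbb B\subseteq G_i$, both $K_i$ contain the ball of radius $1/(8s)$ around $q$.

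*The simulation.* Alice plays client 1. Bob plays client 2 and the server. Let $z_1,z_2$ be the centers prescribed by the protocol's center rule, and put $z=z_1+z_2$.

Alice adds a rounded copy of $z_1$ to her first message. With $O(d\log d)$ extra bits, Bob obtains $\tilde z$ satisfying $\|\tilde z-z\|\le1/(8s^2)$. He chooses the block $j$ that minimizes $t_j(\tilde z)$, so $t_j(z)\le3/s$. He gives the server $b=Aw$, where
$$\alpha w=(\alpha-1)\tilde z+q+\iota_j(y_0/2).$$
Equivalently,
$$\alpha w=(\alpha-1)z+q'+\iota_j(y_0/2),$$
where $q'=q+(\alpha-1)(\tilde z-z)$ lies in $K_1\cap K_2$.

*Even answer.* Write $y_0=x_1+x_2$ with $x_i\in G_i$. Then
$$q'+\iota_j(y_0/2)=\sum_{i=1}^2\tfrac12\big(q'+\iota_j(x_i)\big)\in K_1+K_2.$$
Hence $w\in(K_1)_{z_1,\alpha}+(K_2)_{z_2,\alpha}$, and the server must accept.

*Odd answer.* Take $\theta$ from Lemma D.1, and let $\ell=\langle\theta,y_j\rangle-2Lt_j$. Then $\|\ell\|\le3L$. On each $K_i$, and on their sum, we have $-4Lt_j\le\ell\le0$. Therefore
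$$\alpha\ell(w)\ge-12L-4L+(20L-2L)=2L.$$
It follows that
$$\operatorname{dist}(b,AK_1+AK_2)\ge\frac2{3s\varrho}>\frac1d>\delta,$$
and the server must reject.

The simulation solves pointer chasing with $2r=L-4$ messages and $O(rB+d\log d)=O(B^2)$ bits. Fact A.5 requires $\Omega(B^8)$ bits, a contradiction. ∎

**Lemma E.1.** *Every one-round protocol with ratio $\alpha\le d^7$ needs $B=\Omega(d^2)$. This holds even when $K_1$ and $K_2$ are Euclidean balls, which have $1$-barriers.*

*Proof.* By padding, assume $d=2h$. Alice holds $X\in\{0,1\}^{h\times h}$ and Bob holds a position $(i,j)$. Put $\eta=1/(8d\alpha)$. Define two linear images of balls:
$$Z_1=\{(u,Xu)+\eta v:\|(u,v)\|\le2\},\qquad Z_2=\{(0,y):y_i=0,\ \|y\|\le d\}.$$
Both lie in $2d\,\mathbb B$. We run the protocol after dividing all sets and targets by $2d$.

As above, Alice sends her protocol message and $O(d\log d)$ bits describing her center. Let $z\in Z_1+Z_2$ be the sum of the images of the two centers. Bob can form a target $w$ with
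$$\alpha w=(\alpha-1)z+(e_j,0)+e,\qquad\|e\|\le\eta.$$

If $X_{ij}=0$, then $(e_j,0)+e\in Z_1+Z_2$, so the server must accept.

If $X_{ij}=1$, let $\ell(u,y)=(Xu)_i-y_i$. Then $\|\ell\|\le d$ and $\ell(e_j,0)=1$, while $|\ell|\le2\eta d$ on $Z_1+Z_2$. Hence
$$\ell(w)-\max_{Z_1+Z_2}\ell\ge\frac{1-4\eta d\alpha}\alpha=\frac1{2\alpha}.$$
After scaling, the target is at distance at least $1/(4\alpha d^2)>\delta$, so the server must reject.

This solves Index on $h^2$ bits. Fact A.5 gives $B+O(d\log d)=\Omega(d^2)$. ∎

## F Central Path

**Lemma F.1.** *For $r\le d$, the Newton protocol uses $O(d^2\log d)$-bit messages and has ratio $\alpha=\max\{4,3000\nu/r^2\}$. Its center rule is $z_i=\arg\min\phi_i$.*

*Proof.* By Fact A.4, both $\psi$ and its Legendre transform $\Psi$ are self-concordant on $\mathbb R^d$. We have
$$\nabla\psi=\sum_iA_ix_i+\rho^2\theta,\qquad\nabla^2\psi=\sum_iA_iW_iA_i^\top+\rho^2I.$$

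*Precision.* The image of each local unit ellipsoid lies in $\mathbb B$. Thus $\rho^2I\preceq\nabla^2\psi\preceq(m+1)I$. With $O(\log d)$ bits per entry, all transmitted vectors are correct to $10^{-5}$ in every relevant local norm. All Hessians are correct to a factor $1\pm10^{-5}$. The constants below allow for these errors.

*Invariant.* We claim that $\|\nabla\psi(\theta)-b(\tau)\|_\theta^*\le0.05$ at the start of each round. This holds initially.

The global update moves $b(\tau)$ by at most $0.055$ in this norm, and by at least $0.045$ unless the server accepts. So the Newton step has local norm at most $0.11$. By Fact A.4(2), the next residual is at most
$$\frac{0.11^2/0.89+0.001}{0.89}<0.05.$$

*Soundness.* At acceptance, $h=\nabla^2\psi(\theta)^{-1}(b-\nabla\psi(\theta))$ has local norm below $1$, and
$$b=\sum_iA_i(x_i+W_iA_i^\top h)+\rho^2(\theta+h).$$
Each point $x_i+W_iA_i^\top h$ lies in $K_i$ by Fact A.4(2). Every step, including $h$, has Euclidean length below $1/\rho$. Thus $\rho^2\|\theta+h\|\le\rho r=\delta$.

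*Completeness.* Suppose $b\in\sum_iA_i(K_i)_{z_i,\alpha}$, and put $\varphi(\tau)=\Psi(b(\tau))$. Then $\varphi'(0)=0$ and $\varphi(0)=\sum_i\phi_i(z_i)$. Also $\Psi(\sum_iA_ix_i)\le\sum_i\phi_i(x_i)$ for all interior points $x_i$. Fact A.4(3) gives
$$\varphi(2)-\varphi(0)\le-\nu\ln(1-2/\alpha)\le4\nu/\alpha.$$
By Cauchy–Schwarz and convexity, the length of the segment in the metric of $\Psi$ is
$$\int_0^1\sqrt{\varphi''(\tau)}\,d\tau\le\sqrt{\varphi'(1)}\le\sqrt{\varphi(2)-\varphi(0)}\le2\sqrt{\nu/\alpha}.$$

The local norm of $\Psi$ at $\nabla\psi(\theta)$ is $\|\cdot\|_\theta^*$. By Fact A.4(2), every round without acceptance covers length at least $0.89\cdot0.045>1/25$. If all $r$ rounds were of this kind, then $\alpha\le2500\nu/r^2$, a contradiction. ∎

## G Main Results

**Proof of Theorem 1.1.** The lower bounds are Theorem 5.4 with $r=1$ and Lemma E.1.

In both one-round protocols, client $i$ describes a set between $A_i(K_i)_{z_i,\alpha}$ and $A_iK_i$. With $O(\log d)$ bits per number, the Hausdorff error is at most $\delta/(2m)$. The server's test therefore satisfies Definition 4.1.

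For the Hessian protocol, Fact A.4 gives $\alpha\le\nu+2\sqrt\nu$. For the polytope protocol, apply Theorem 5.1 in the affine hull of $A_iK_i$, and let $z_i$ be a preimage of the resulting center. The message holds $N=\Theta(B/(d\log d))\ge3d$ vertices. Since $\log N=\Theta(\log B)$, the ratio is $O(d/\log B)$. ∎

**Proof of Theorem 1.2.** Lemma F.1 gives the upper bound. The assumptions imply $d/\log B\ge\nu^7\ge\nu r^{12}$, so Theorem 5.4 gives the lower bound. ∎

A solver for (1) that produces $x_i\in K_i$ with residual at most $\delta/2$ on feasible instances gives a protocol of ratio $1$: one further round checks the residual. In the range of Theorem 1.2, it therefore needs $\Omega(\sqrt\nu/\log\nu)$ rounds.

**Proof of Theorem 1.3.** Combine Theorems 5.1 and 5.2. ∎
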